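\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[british]{babel}
\usepackage{geometry}

\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{A short proof of existence and uniqueness of the maximum likelihood estimator for left-truncated log-logistic distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kreer, K{\i}z{\i}lers\"u, Guscott, Schmitz and Thomas found a criterion that decides whether the likelihood of a left-truncated log-logistic sample has a regular global maximum or a local maximum at a Pareto distribution on the boundary. A short, self-contained proof of their theorem is presented. It rests on one elementary upper bound and on a change of parameter that makes the log-likelihood strictly concave. The same argument shows that the Pareto maximum is global and that the regular maximum is the only critical point, which answers a question left open by those authors.
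\end{abstract}

\section{Preliminaries}

The log-logistic distribution is a standard model for incomes \cite{Fisk1961}, precipitation \cite{Shoukri1988} and survival times \cite{Gupta1999}. If only values above a known point $x_L>0$ can be observed, its density and distribution function become
\begin{equation}
f_{LT}(x|\alpha,\beta;x_L)=\frac{\beta\,(\alpha^\beta+x_L^\beta)\,x^{\beta-1}}{(\alpha^\beta+x^\beta)^2},
\qquad
F_{LT}(x|\alpha,\beta;x_L)=\frac{x^\beta-x_L^\beta}{\alpha^\beta+x^\beta}
\label{eq:pdf}
\end{equation}
for $x>x_L$, with scale $\alpha>0$ and shape $\beta>0$.

Without truncation the maximum likelihood equations have exactly one solution for every non-constant sample \cite{Gupta1999,Antle1970}. Truncation can push the maximum to the boundary of the parameter space, as del Castillo \cite{Castillo1994} showed for the normal distribution. For the family in Eq.~(\ref{eq:pdf}) the boundary consists of Pareto distributions, and the main theorem of Kreer et al.\ \cite[Theorem 1]{Kreer2022} separates the two regimes by comparing two numbers computed from the sample. Their proof combines an expansion at the boundary with separate estimates in three parameter regions. One of these estimates, adapted from Ref.~\cite{Gupta1999}, needs an appendix with two auxiliary propositions and a nested case distinction. Uniqueness of the critical point was observed numerically but not proved. We know of no other proof of the criterion and of no earlier proof of uniqueness.

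Here a single inequality replaces the three estimates, and a tangent plane replaces the local analysis of the boundary maximum. The tangent plane is available because the log-likelihood is strictly concave in the shape parameter and the logarithm of the density at the truncation point.

Several ingredients have precedents. The inequality is a termwise variant of the absolute-value bound in Appendix C of Ref.~\cite{Kreer2022}, and the exclusion of a boundary maximum by the sign of one derivative is taken from that paper. Reparametrising to obtain concavity is a classical device for untruncated models, see Pratt \cite{Pratt1981}. The closest precedent for our use of it is the semiparametric proportional odds model, where Hunter and Lange \cite{Hunter2002} obtain concavity from a logarithmic parametrisation and the log-convexity of sums of exponentials.

Section~\ref{sec:results} fixes the notation and states the results, Section~\ref{sec:example} illustrates them, and Section~\ref{sec:proofs} contains the proofs.

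\section{Mathematical results}\label{sec:results}

\subsection{Scaling and the objective function}

By Eq.~(\ref{eq:pdf}), dividing the data and $\alpha$ by $x_L$ moves the truncation point to $1$ and changes the log-likelihood only by a constant. We therefore take $x_L=1$ and a sample $X_1,\dots,X_N>1$, and write
\[
\lambda=\alpha^\beta,\qquad s_i=\ln X_i>0,\qquad S=\sum_{i=1}^N s_i .
\]
The objective function of Ref.~\cite{Kreer2022} is the log-likelihood plus the constant $S$, that is,
\begin{equation}
\varphi(\lambda,\beta)=\sum_{i=1}^N\ln\frac{\beta\,(1+\lambda)\,X_i^\beta}{(\lambda+X_i^\beta)^2}\,.
\label{eq:objective}
\end{equation}
This expression is smooth for all $\lambda>-1$ and $\beta>0$. We maximise it over
\[
\Omega=\{(\lambda,\beta):\lambda\ge0,\ \beta>0\}.
\]
The edge $\lambda=0$ corresponds to the Pareto densities $\beta x^{-1-\beta}$.

\subsection{The likelihood equations and the boundary}

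The maximum likelihood equations are $\partial_\lambda\varphi=\partial_\beta\varphi=0$ with $\lambda,\beta>0$. Their solvability is governed by two numbers $\beta_0,\beta_C>0$, defined by
\begin{equation}
\beta_0=\frac NS,\qquad \frac1N\sum_{i=1}^N X_i^{-\beta_C}=\frac12\,.
\label{eq:betas}
\end{equation}
Both arise on the edge, where Eq.~(\ref{eq:objective}) gives
\begin{equation}
\varphi(0,\beta)=N\ln\beta-\beta S,\qquad
\partial_\lambda\varphi(0,\beta)=N-2\sum_{i=1}^N X_i^{-\beta}.
\label{eq:edge}
\end{equation}
The first function has its only maximum at $\beta_0$. The second increases strictly from $-N$ to $N$, and $\beta_C$ is its only zero. Consequently
\begin{equation}
d:=\partial_\lambda\varphi(0,\beta_0)\quad\text{has the same sign as}\quad\beta_0-\beta_C .
\label{eq:d}
\end{equation}

\subsection{The main theorems}

The first theorem is Theorem 1 of Ref.~\cite{Kreer2022}, with uniqueness added and with a global instead of a local maximum in part (2).

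\begin{mytheo}[Existence and uniqueness]\label{thm:main}
Let $X_1,\dots,X_N>1$ be not all equal, and let $\beta_0,\beta_C$ be given by Eq.~(\ref{eq:betas}). Then $\varphi$ attains its global maximum over $\Omega$ at exactly one point $(\hat\lambda,\hat\beta)$.
\begin{enumerate}[(1)]
\item If $\beta_0>\beta_C$, then $\hat\lambda>0$.
\item If $\beta_0\le\beta_C$, then $(\hat\lambda,\hat\beta)=(0,\beta_0)$.
\end{enumerate}
\end{mytheo}

As noted in Ref.~\cite{Kreer2022}, constant samples must be excluded. For such a sample $\varphi(X_1^\beta,\beta)>N\ln(\beta/4)$, which is unbounded.

The second theorem is not needed for the first. It recovers the locus of critical points from Theorem 2 of Ref.~\cite{Kreer2022} and adds that the resulting one-dimensional problem is concave.

\begin{mytheo}[Profile likelihood]\label{thm:profile}
For each $\beta>0$ the function $\varphi(\cdot,\beta)$ has a unique maximiser $\Lambda(\beta)$ in $[0,\infty)$, and $\Lambda$ is continuous.
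\begin{enumerate}[(1)]
\item If $\beta>\beta_C$, then $\Lambda(\beta)$ is positive and is the only zero of $\partial_\lambda\varphi(\cdot,\beta)$. At this zero $\partial_\lambda\varphi$ changes from positive to negative, and $\partial_\lambda^2\varphi<0$.
\item If $\beta\le\beta_C$, then $\Lambda(\beta)=0$ and $\partial_\lambda\varphi(\lambda,\beta)<0$ for all $\lambda>0$.
\item The profile likelihood $\tilde\varphi(\beta)=\varphi(\Lambda(\beta),\beta)$ is strictly concave on $(0,\infty)$.
\end{enumerate}
\end{mytheo}

For the likelihood equations we obtain a complete answer.

\begin{mycorollary}\label{cor:equations}
For a sample as in Theorem~\ref{thm:main}, the maximum likelihood equations have no solution if $\beta_0\le\beta_C$. If $\beta_0>\beta_C$, their only solution is the global maximiser $(\hat\lambda,\hat\beta)$.
\end{mycorollary}

\section{Application to samples of size two}\label{sec:example}

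All cases occur already for $N=2$. Take $X_1=e^{1-t}$ and $X_2=e^{1+t}$ with $0<t<1$. Then $\beta_0=1$ and $d=2-(4/e)\cosh t$, which vanishes at $t_*=\operatorname{arcosh}(e/2)\approx0.824$. The best fit is a regular truncated log-logistic distribution for $t<t_*$, and it is the Pareto density $x^{-2}$ for $t\ge t_*$.

At $t=t_*$ we have $\beta_0=\beta_C$. In this borderline case $\partial_\lambda\varphi(0,\beta)$ vanishes at $\beta_0$ and is positive for every larger $\beta$. An expansion to first order in $\lambda$, as used in Ref.~\cite{Kreer2022}, therefore does not by itself decide whether $(0,\beta_0)$ is a local maximum. The proof below covers this case without a separate argument.

\section{Proofs of the results from Section 2}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma provides a maximum and the second serves to identify it.

\begin{mylemma}\label{lem:exist}
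If the $X_i$ are not all equal, $\varphi$ attains a maximum on $\Omega$.
\end{mylemma}

\begin{proof}
On $\Omega$ both $1+\lambda$ and $X_i^\beta$ are at most $\lambda+X_i^\beta$, so
\[
\frac{(1+\lambda)X_i^\beta}{(\lambda+X_i^\beta)^2}
\le\min\left\{\frac{1+\lambda}{X_i^\beta},\frac{X_i^\beta}{1+\lambda}\right\}
=e^{-|\ln(1+\lambda)-\beta s_i|}.
\]
Since two of the $s_i$ differ, $(a,b)\mapsto\sum_i|a-bs_i|$ is a norm on $\mathbb R^2$, and hence is at least $c(|a|+|b|)$ for some $c>0$. Thus
\begin{equation}
\varphi(\lambda,\beta)\le(N\ln\beta-c\beta)-c\ln(1+\lambda).
\label{eq:bound}
\end{equation}
Both terms on the right are bounded above. The first tends to $-\infty$ as $\beta\to0$ or $\beta\to\infty$, and the second does so as $\lambda\to\infty$. Therefore $\varphi<\varphi(0,\beta_0)$ outside a compact rectangle in $\Omega$, and the claim follows by continuity.
\end{proof}

We now replace $\lambda>-1$ by the parameter
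\[
\theta=\ln\frac{1+\lambda}{\beta},\qquad\text{and put}\qquad
\psi(\theta,\beta)=\varphi(\beta e^\theta-1,\beta).
\]
Note that $e^{-\theta}$ is the density at the truncation point.

\begin{mylemma}\label{lem:concave}
The function $\psi$ is strictly concave on $\mathbb R\times(0,\infty)$.
\end{mylemma}

\begin{proof}
We have
\[
\lambda+X_i^\beta=(1+\lambda)+(e^{\beta s_i}-1)=\beta\,G_i,
\qquad\text{where}\quad G_i=e^\theta+\int_0^{s_i}e^{\beta u}\,du .
\]
Since $\beta(1+\lambda)=\beta^2e^\theta$, the factors $\beta^2$ in Eq.~(\ref{eq:objective}) cancel, leaving
\begin{equation}
\psi(\theta,\beta)=N\theta+\beta S-2\sum_{i=1}^N\ln G_i .
\label{eq:psi}
\end{equation}
Let primes denote derivatives in a direction $(a,b)\ne(0,0)$ of the $(\theta,\beta)$-plane. By the Cauchy--Schwarz inequality,
\[
(G_i')^2=\left(ae^\theta+\int_0^{s_i}bu\,e^{\beta u}\,du\right)^2
\le G_i\left(a^2e^\theta+\int_0^{s_i}(bu)^2e^{\beta u}\,du\right)=G_iG_i''.
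\]
Equality would require $bu=a$ for all $u\in[0,s_i]$, that is, $a=b=0$. Hence $(\ln G_i)''>0$ for every $i$, and $\psi''<0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(1) Let $\beta_0>\beta_C$, so that $d>0$ by Eq.~(\ref{eq:d}). The best point of the edge is $(0,\beta_0)$, and it is improved by slightly increasing $\lambda$. The maximiser from Lemma~\ref{lem:exist} therefore has $\hat\lambda>0$. Being interior, it gives a critical point of $\psi$, which by Lemma~\ref{lem:concave} is the only global maximiser.

(2) Let $\beta_0\le\beta_C$, so that $d\le0$. The point $(\lambda,\beta)=(0,\beta_0)$ has $\theta=-\ln\beta_0$. There $\partial_\lambda\varphi=d$ and $\partial_\beta\varphi=0$, so the chain rule gives $\partial_\theta\psi=d$ and $\partial_\beta\psi=d/\beta_0$. By Lemma~\ref{lem:concave}, $\psi$ lies strictly below this tangent plane at every other point. In the original parameters this reads
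\begin{equation}
\varphi(\lambda,\beta)<\varphi(0,\beta_0)
+d\left[\ln(1+\lambda)-\ln\frac{\beta}{\beta_0}+\frac{\beta}{\beta_0}-1\right]
\qquad\text{for }(\lambda,\beta)\neq(0,\beta_0).
\label{eq:tangent}
\end{equation}
On $\Omega$ the bracket is non-negative, because $\lambda\ge0$ and $\ln r\le r-1$ for $r>0$. As $d\le0$, we obtain $\varphi(\lambda,\beta)<\varphi(0,\beta_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:profile}}

\begin{proof}
For $\lambda>-1$ put $h=(1+\lambda)\,\partial_\lambda\varphi$. Then
\[
h(\lambda,\beta)=N-2\sum_{i=1}^N\frac{1+\lambda}{\lambda+X_i^\beta},
\qquad
\partial_\lambda h=-2\sum_{i=1}^N\frac{X_i^\beta-1}{(\lambda+X_i^\beta)^2}<0 .
\]
As $\lambda$ runs from $-1$ to $\infty$, $h$ falls from $N$ to $-N$. So $\partial_\lambda\varphi$ has a single zero $\lambda^*(\beta)>-1$, where it changes from positive to negative and where $\partial_\lambda^2\varphi=\partial_\lambda h/(1+\lambda)<0$. This zero is continuous in $\beta$ by the implicit function theorem. It is positive exactly when $h(0,\beta)>0$, which by Eq.~(\ref{eq:edge}) means $\beta>\beta_C$. Taking $\Lambda=\max\{\lambda^*,0\}$ proves everything except (3).

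In the $(\theta,\beta)$-plane, $\Omega$ becomes the convex set $\{\beta>0,\ \theta\ge-\ln\beta\}$. For $\beta_1\ne\beta_2$ let $P_j$ be the point of this set that corresponds to $(\Lambda(\beta_j),\beta_j)$. For $0<t<1$, Lemma~\ref{lem:concave} gives
\[
\tilde\varphi\big(t\beta_1+(1-t)\beta_2\big)\ge\psi\big(tP_1+(1-t)P_2\big)
>t\,\tilde\varphi(\beta_1)+(1-t)\,\tilde\varphi(\beta_2),
\]
which is (3).
\end{proof}

\subsection{Proof of Corollary \ref{cor:equations}}

\begin{proof}
A solution of the likelihood equations gives a critical point of $\psi$, so by Lemma~\ref{lem:concave} it maximises $\varphi$ over $\Omega$. Conversely, a maximiser with $\lambda>0$ solves the equations. Both assertions now follow from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
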